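\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Risk Aversion Against the Folk Theorem: Discount-Uniform Convergence of Public Equilibria in Weakly Coupled Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time risk-sensitive games of mean-field type with $N$ agents, finitely many states and transitions of full support. We ask whether their Nash equilibria remain close to the mean-field equilibrium when the agents are arbitrarily patient. The equilibria studied are public: an agent reacts to its current state and to the whole history of empirical distributions, and this history determines the law of the next one. If the coupling is weak and the mean-field best reply is nondegenerate, we prove that every public equilibrium is within $O(N^{-1/2}+\log(2+\lambda N)/(\lambda N))$ of the mean-field equilibrium. The bound holds for bounded risk factors $\lambda>0$, uniformly over all discount factors. For risk-neutral agents such convergence can fail however weak the coupling is: in a two-state game it holds if and only if $\lambda N\to\infty$. For repeated games with Lipschitz coupling of any strength, we show that in the same limit no perfect public equilibrium is worse for any agent than the worst approximate mean-field equilibrium, and that departures from mean-field behavior carry a proportional risk premium.
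\end{abstract}

\section{Introduction}

This paper concerns the relation between a discrete-time risk-sensitive mean-field game and the finite games that it is meant to describe. In the model of Saldi, Ba\c{s}ar and Raginsky \cite{SBR}, each of $N$ agents controls its own state, observes the empirical distribution of all states, and minimizes the expected exponential of $\lambda$ times its discounted cost. They prove that a mean-field equilibrium exists. Under further continuity assumptions, they also prove that its policy is an approximate equilibrium among local Markov policies when $N$ is large. The exact Nash equilibria of the finite game are defined in \cite{SBR} but are not analyzed. Such equilibria may react to the past of the population, and patient agents can use these reactions to reward and punish one another.

Our purpose is to show that risk sensitivity sharply limits this possibility. For weakly coupled games with a nondegenerate mean-field equilibrium, all public equilibria converge to that equilibrium uniformly in the discount factor $\beta$, provided that $\lambda N\to\infty$. The corresponding statement for risk-neutral agents is false.

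Mean-field games originate in \cite{HMC,LL}. On a fixed horizon, convergence of closed-loop equilibria is proved in \cite{CDLL,Lac}. Trigger strategies destroy convergence when a deviation is visible in the empirical distribution \cite{DGG}. They also destroy it in ergodic games with noise, when individual states are observed \cite{CR}. The recent convergence theorem for ergodic games in \cite{TZ} concerns open-loop equilibria, where punishments are not available.

In the theory of repeated games, noisy aggregate monitoring is known to force nearly myopic play in a large population when $\beta$ is fixed \cite{Gre,Sab,FLP,AS}. The quantitative versions deteriorate with patience. The error bound of \cite{PRU} contains the factor $\beta/(1-\beta)$. The impossibility theorem of \cite{SW} requires the monitoring capacity per agent to be small compared with $1-\beta$. Some such restriction is needed for risk-neutral agents because of the folk theorem \cite{FLM}. Bounds that are uniform in $\beta$ are known for a two-agent partnership \cite{RMM} and for equilibria in which all agents share one continuation value \cite{AMP}.

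Work on risk-sensitive and robust mean-field games \cite{TZB,MB,SBR,DL} has mainly constructed limiting equilibria and derived approximate equilibria of finite games from them. To our knowledge, no earlier result shows that risk sensitivity makes the converse limit uniform in the discount factor.

Throughout, the state space is finite, transitions have full support and $\lambda$ is bounded. Section~\ref{sec2} describes the finite game and its public equilibria. Section~\ref{sec3} states the convergence theorem, together with two bounds that remain valid under a common externality of any size. Section~\ref{sec4} contains the proof. Section~\ref{sec5} establishes the corresponding two bounds for repeated games, with no assumption of weak coupling, nondegeneracy or uniqueness. Section~\ref{sec6} shows in a two-state game that the condition $\lambda N\to\infty$ is necessary, and finds the exact strength of externality beyond which cooperation survives risk aversion. Section~\ref{sec7} concludes.

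The mechanism is the following. One agent moves the empirical distribution by $1/N$, whereas noise moves it by $N^{-1/2}$. An incentive of order one can be provided by continuation costs that fluctuate by order $\sqrt N$ in each period. For risk-neutral agents this is free, because it can be arranged as a transfer between groups. Risk-averse agents pay a premium of order $\lambda N$, which nobody receives. The alternative is a very large punishment after a very rare event, and its premium is proportional to the incentive. To turn this observation into convergence, we must also exclude equilibria in which some agents are held at a high cost by the others. We do so by comparing certainty equivalents with risk factors slightly below and slightly above $\lambda$.

The conflict between risk and incentives, and the use of a budget breaker, are classical \cite{Hol}. The cost of a punishment triggered by the most informative event was computed in \cite{AMP}. Our examples use self-generation \cite{APS} and transfers along tangent lines \cite{FLM}.

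\smallskip
\noindent\textbf{Notation.} The norm $\|\cdot\|$ is the $\ell^1$ norm, and $\osc f=\max f-\min f$. We put $H=1/(1-\beta)$ and $s_t=\lambda\beta^t$. For a bounded random variable $X$ and $\gamma>0$, let
\[
\Lambda_\gamma(X)=\gamma^{-1}\log E e^{\gamma X}.
\]
This functional is monotone and convex in $X$, nondecreasing in $\gamma$, and at least $EX$. It satisfies $\Lambda_\gamma(kX)=k\Lambda_{k\gamma}(X)$ for $k>0$, and its conditional versions have the tower property.

\section{Finite Player Game Model}\label{sec2}

The state space $\sX$ is finite with $|\sX|\ge2$. The action space $\sA$ is compact, with a metric $d\le1$. Agent $i$ has state $x_i(t)$ and action $a_i(t)$, and $e_t=N^{-1}\sum_i\delta_{x_i(t)}$. The initial states are independent with law $\mu_0$. Given the past and the current actions, the next states are independent with laws $p(\cdot\,|x_i(t),a_i(t),e_t)$. We write the one-stage cost as
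\[
c(x,a,\mu)+g(\mu).
\]
The term $g$ is a common externality. It does not affect the choices of an agent who takes the population as given.

We allow finer monitoring than in \cite{SBR}. The agents are partitioned into groups with at least $n$ members each, and the list $O_t$ of the empirical distributions of the groups is announced at time $t$. The model of \cite{SBR} has one group, so that $n=N$. The \emph{public history} is $h_t=(O_0,\dots,O_t)$. A policy chooses an action, with independent randomization, as a function of $h_t$ and of the agent's own states and earlier actions. Agent $i$ minimizes
\[
v_i=\frac{1-\beta}{\lambda}\log E\exp\Bigl(\sum_{t\ge0}s_t\bigl[c(x_i(t),a_i(t),e_t)+g(e_t)\bigr]\Bigr).
\]
This is the criterion of \cite{SBR} multiplied by $1-\beta$, which does not change the equilibria. For $\lambda=0$, $v_i$ is $1-\beta$ times the expected discounted cost.

\begin{definition}
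A profile of policies is a \emph{Nash equilibrium} if no agent can lower its cost by using any other policy. It is a \emph{public equilibrium} if, in addition,
\begin{itemize}
\item[(P1)] the policy of each agent $i$ depends only on $(h_t,x_i(t))$;
\item[(P2)] the conditional law of $O_{t+1}$, given the states of all agents up to time $t$, depends only on $h_t$.
\end{itemize}
\end{definition}

Condition (P2) follows from (P1) whenever the members of each group use the same policy. It also holds for every profile, symmetric or not, when neither $p$ nor the policies depend on the agent's own state. The second case gives the usual perfect public equilibria of a repeated game. No continuity in $h_t$ is required, and deviations may use all of the agent's information.

\section{Mean-field equilibria and uniform convergence}\label{sec3}

\begin{assumption}\label{as1}
There are constants $\delta,K,\bar\lambda>0$ and $\ell,\eta\ge0$ with the following properties.
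\begin{itemize}
\item[(a)] We have $0<\lambda\le\bar\lambda$, $\mu_0(y)\ge\delta$ and $p(y|x,a,\mu)\ge\delta$.
\item[(b)] The function $c$ is continuous with $|c|\le K$, and $\|p(\cdot\,|x,a,\mu)-p(\cdot\,|x,a',\mu)\|\le Kd(a,a')$.
\item[(c)] We have $|g(\mu)-g(\nu)|\le\ell\|\mu-\nu\|$.
\item[(d)] For $f=c$ and for $f=p(y|\,\cdot\,)$, the function $a\mapsto f(x,a,\mu)-f(x,a,\nu)$ has supremum norm and Lipschitz constant at most $\eta\|\mu-\nu\|$.
\end{itemize}
\end{assumption}

A \emph{mean-field equilibrium} consists of a deterministic flow $(\mu_t^*)$ and a policy that is optimal against this flow and gives the agent's state the law $\mu_t^*$ at each time $t$. One exists under Assumption~\ref{as1} by \cite[Theorem 1]{SBR}. We fix one and denote its normalized cost by $v^*$.

We also use the following facts \cite[Lemma 2 and Theorem 2]{SBR}. Consider a nonhomogeneous Markov decision problem with compact actions, bounded continuous costs and weakly continuous transitions. Its optimal exponential costs satisfy the multiplicative dynamic programming recursion. A Markov policy is optimal exactly when it almost surely chooses minimizers in that recursion.

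Let $u_t(x)$ be the logarithm of the least value of $E\exp\sum_{k\ge t}s_kc(x(k),a(k),\mu_k^*)$ from $x(t)=x$, when the transitions are evaluated along $(\mu_k^*)$. Define
\[
Q_t(x,a,\mu)=c(x,a,\mu)+\frac1{s_t}\Bigl[\log\sum_yp(y|x,a,\mu)e^{u_{t+1}(y)}-u_t(x)\Bigr].
\]
The recursion says that $\min_aQ_t(x,a,\mu_t^*)=0$.

\begin{assumption}\label{as2}
There are $\alpha>0$ and actions $a_t^*(x)$ such that $Q_t(x,a,\mu_t^*)\ge\alpha\,d(a,a_t^*(x))^2$ for all $t,x,a$.
\end{assumption}

The mean-field equilibrium policy is then $a_t^*$.

\begin{remark}
For finite $\sA$ with the discrete metric, Assumption~\ref{as2} says that the best reply is strict, with margin $\alpha$. The assumption also holds, uniformly in $\beta$, if $\sA$ is a convex Euclidean set, $p$ is affine in $a$, $c$ is uniformly strongly convex in $a$, and $\bar\lambda$ is small. Indeed, by \eqref{Qform} below, the Hessian in $a$ of $Q_t-c$ is $O(s_t)$.
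\end{remark}

For a profile of the finite game, define its distance from the mean-field equilibrium and its gain on the externality by
\begin{align*}
\Delta&=(1-\beta)E\sum_{t\ge0}\beta^t\Bigl[\|e_t-\mu_t^*\|+\frac1N\sum_id\bigl(a_i(t),a_t^*(x_i(t))\bigr)\Bigr],\\
\Gamma&=(1-\beta)E\sum_{t\ge0}\beta^t\bigl[g(\mu_t^*)-g(e_t)\bigr].
\end{align*}
All our error terms are multiples of
\begin{equation}\label{eps}
\eps=\frac1{\sqrt N}+\frac{\log(2+\lambda n)}{\lambda n}.
\end{equation}

\begin{theorem}\label{thm1}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold. There are $\eta_0,\kappa>0$ depending only on $(|\sX|,\delta,K,\alpha,\bar\lambda)$, and $C'$ depending only on these and $\ell$, with the following property. If $\eta\le\eta_0$, then for every $N$, every $\beta\in(0,1)$ and every public equilibrium:
\begin{itemize}
\item[(a)] $v_i\le v^*+C'\eps$ for every agent $i$;
\item[(b)] $N^{-1}\sum_iv_i\ge v^*-\Gamma+\kappa\Delta-C'\eps$, and hence $\kappa\Delta\le\Gamma+2C'\eps$;
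\item[(c)] if also $\ell\le\kappa/2$, then $\Delta+\max_i|v_i-v^*|\le C'\eps$.
\end{itemize}
\end{theorem}

Parts (a) and (b) allow an externality of any size. Up to the error term, no agent is worse off than in the mean-field equilibrium, and a departure of size $\Delta$ must produce a gain of at least $\kappa\Delta$. Part (c) is the convergence theorem. Its smallness conditions on $\eta$ and $\ell$ do not become more restrictive as $\lambda\to0$ or $\beta\to1$.

\section{Proof of Theorem~\ref{thm1}}\label{sec4}

We assume $\eta\le1$. The letter $C$ denotes constants that depend only on $(|\sX|,\delta,K,\alpha,\bar\lambda)$. The letter $C'$ denotes constants that may also depend on $\ell$ and on an exponent $\gamma<1$. This exponent is chosen at the end, so it matters that $C$ does not depend on it.

\subsection{Anonymity and Risk Premia}

Define the twisted kernel and initial law by
\[
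\hat p_t(y|x,a,\mu)\propto p(y|x,a,\mu)e^{u_{t+1}(y)},\qquad \hat\mu_0(y)\propto\mu_0(y)e^{u_0(y)}.
\]

\begin{lemma}\label{lem1}
The laws $\hat p_t$ and $\hat\mu_0$ are bounded below by $\hat\delta=\delta e^{-K\bar\lambda/\delta}$, and $\hat p_t$ is $C$-Lipschitz in $a$. Moreover $|Q_t|\le C$, and the function $a\mapsto Q_t(x,a,\mu)-Q_t(x,a,\mu_t^*)$ has supremum norm and Lipschitz constant at most $C\eta\|\mu-\mu_t^*\|$.
\end{lemma}

\begin{lemma}\label{lem2}
Let $z_1,\dots,z_N$ be independent states with laws $P_j\ge\delta$. Let $O$ be the list of empirical distributions of the groups, and let $o$ be that of the group of agent $i$. Let $L_y$ be the density of the law of $O$ given $z_i=y$ with respect to the law of $O$. Then
\[
\sum_yP_i(y)L_y=1,\qquad \delta\,o(y)\le L_y\le\delta^{-2}o(y),\qquad E(L_y-1)^2\le C/n.
\]
\end{lemma}

The proofs are in Appendices~A and~B. We call $L$ a \emph{flat density} if $EL=1$, $0\le L\le C$ and $E(L-1)^2\le C/n$. We call it \emph{positive} if also $L\ge1/C$. By Lemma~\ref{lem2}, each $L_y$ is flat, and any mixture of the $L_y$ with weights at least $\hat\delta$ is flat and positive.

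In the next lemma, $\zeta$ stands for a normalized exponential continuation cost and $\chi$ measures its risk. Part (ii) bounds incentives by risk. Part (iii) shows that risk raises the certainty equivalent.

\begin{lemma}\label{lem3}
Fix $\sigma\in(0,1/2)$, on which the constants may depend, and let $1-\sigma/2\le\gamma<1$. Let $\zeta>0$ take finitely many values, with $E\zeta=1$. Put $\chi=1-E\zeta^\gamma$ and $B=\{\zeta^\gamma\le(1-\sigma)\zeta\}$. Let $L$ be a flat density.
\begin{itemize}
\item[(i)] We have $E[\zeta;B]\le C\chi$, and $\zeta\le C'$ outside $B$.
\item[(ii)] We have $|E[L\zeta]-1|\le C\chi+C'/n$.
\item[(iii)] If $L$ is positive, then
\[
\Lambda_\gamma(\log\zeta)+\chi/C-C'/n\le\log E[L\zeta]\le\Lambda_{1/\gamma}(\log\zeta)+C'/n.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi(z)=\gamma z+1-\gamma-z^\gamma\ge0$, so that $\chi=E\phi(\zeta)$. On $B$ we have $\zeta\ge1$ and $\phi(\zeta)\ge\sigma\zeta/2$. Outside $B$ we have $\zeta\le(1-\sigma)^{-1/(1-\gamma)}$. This proves (i).

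On this bounded range $\phi''\ge1/C'$, and $\phi(1)=\phi'(1)=0$. Hence $(\zeta-1)^2\le C'\phi(\zeta)$ outside $B$. Splitting over $B$ and its complement gives
\[
|E[L\zeta]-1|=|E(L-1)(\zeta-1)|\le C\chi+(C'\chi/n)^{1/2}\le C\chi+C'/n.
\]

If $L$ is positive and $k$ is a fixed real number, Taylor's formula gives $EL^k\le1+O(1/n)$. H\"older's inequality therefore yields the upper bound in (iii). Applied to $\zeta^\gamma=(L\zeta)^\gamma L^{-\gamma}$, it also yields
\[
E[L\zeta]\ge e^{-C'/n}m,\qquad m:=(E\zeta^\gamma)^{1/\gamma}\le1-\chi.
\]
Write $L=q+(1-q)\tilde L$, where $2q=1/C$ is the lower bound on $L$. Then $\tilde L$ is flat and positive. Applying the last bound to $\tilde L$, we get
\[
E[L\zeta]\ge e^{-C'/n}\bigl(q+(1-q)m\bigr)\ge e^{-C'/n}m(1+q\chi).
\]
Taking logarithms completes the proof.
\end{proof}

\subsection{The Decision Problem of One Agent}

We take $\sigma=\hat\delta/12$ and $\gamma\in[1-\sigma/2,1)$. Fix a public equilibrium and an agent $i$. Call $x$ \emph{feasible} at $h_t$ if it has positive mass in the current distribution of the group of $i$. By full support, every pair $(h_t,x)$ with $x$ feasible occurs with positive probability.

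Given all past states, the generating polynomial of the next group counts is a product with one factor for each agent. By (P2), the product depends only on $h_t$. By (P1), the factor of agent $i$ depends only on $(h_t,x_i(t))$. Dividing by this factor shows that the law of the next counts of the other agents depends only on $(h_t,x_i(t))$. This remains true if agent $i$ deviates, since a deviation creates no new state histories.

Agent $i$ therefore faces a Markov decision problem with state $(h_t,x_i(t))$. Its equilibrium policy chooses minimizers at every feasible pair. Let $J_t(h_t,x)$ be its optimal exponential cost from time $t$, and put
\begin{gather*}
Y_t(x)=J_t(h_t,x)\exp\Bigl(-u_t(x)-\sum_{k\ge t}s_kg(\mu_k^*)\Bigr),\\
g_t=g(e_t)-g(\mu_t^*),\qquad D_t=\|e_t-\mu_t^*\|.
\end{gather*}
Then $|\log Y_t|\le C's_tH$, and the dynamic programming recursion becomes
\begin{equation}\label{dp}
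Y_t(x)=e^{s_tg_t}\min_a e^{s_tQ_t(x,a,e_t)}\sum_y\hat p_t(y|x,a,e_t)\,E[L_{xy}Y_{t+1}(y)\,|\,h_t].
\end{equation}
The expectation refers to the equilibrium law of $O_{t+1}$. Here $L_{xy}$ is the density of Lemma~\ref{lem2} for a move of agent $i$ from $x$ to $y$.

Let $Z_t$ be the minimum of $Y_t$ over the feasible states, and write the maximum as $Z_t(1+\Theta_t)$. We set $Y_t=Z_t$ at the other states, which does not affect \eqref{dp}. Let $d_t^i$ be the maximum, over feasible $x$, of the mean distance between the agent's equilibrium action at $(h_t,x)$ and $a_t^*(x)$. These quantities are all functions of $h_t$.

\begin{proposition}\label{prop1}
There are $\kappa_0,C_1>0$, independent of $\gamma$ and $\ell$, and functions $w_t,w_t^+$ of $h_t$ such that $w_t\le\log Y_t\le w_t^+$, $|w_t|+|w_t^+|\le C's_tH$, and
\begin{align}
w_t&\ge s_t(g_t+\kappa_0d_t^i-C_1\eta D_t)+\Lambda_\gamma(w_{t+1}|h_t)-C'/n,\label{low}\\
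w_t^+&\le s_t(g_t+C_1\eta D_t)+\Lambda_{1/\gamma}(w_{t+1}^+|h_t)+C'/n.\label{up}
\end{align}
\end{proposition}

\begin{proof}
All expectations are conditional on $h_t$. By \eqref{dp} and Lemmas~\ref{lem1} and~\ref{lem2}, $e^{-s_tg_t}Y_t(x)$ lies between $1/C$ and $C$ times $\sum_yE[o(y)Y_{t+1}(y)]$. This sum does not depend on $x$, so $\Theta_t\le C_0$ for a constant $C_0$ of type $C$. Define
\[
\bar Z=EZ_{t+1},\qquad\zeta=Z_{t+1}/\bar Z,\qquad\chi=1-E\zeta^\gamma,\qquad\theta=E[\zeta^\gamma\Theta_{t+1}].
\]
We write $R$ for any quantity of the form $C(\chi+s_t\eta D_t)+C'/n$. Lemma~\ref{lem1} gives
\begin{equation}\label{Qsign}
Q_t(x,a,e_t)\ge-C\eta D_t,\qquad Q_t(x,a_t^*(x),e_t)\le C\eta D_t.
\end{equation}

\emph{Step 1: continuation costs.} Let
\[
\psi_x(y)=E[L_{xy}Y_{t+1}(y)]/\bar Z\in[0,C],\qquad f(y)=E[Y_{t+1}(y)-Z_{t+1}]/\bar Z.
\]
Since $0\le Y_{t+1}(y)-Z_{t+1}\le Z_{t+1}\Theta_{t+1}$, we have $0\le f\le E[\zeta\Theta_{t+1}]$ and
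\[
|\psi_x(y)-1-f(y)|\le|E[L_{xy}\zeta]-1|+E\bigl[|L_{xy}-1|\,\zeta\Theta_{t+1}\bigr].
\]
The event $B$ of Lemma~\ref{lem3} contributes at most $C\chi$ to each expectation containing $\Theta_{t+1}$. Outside $B$ we use $\zeta\le\zeta^\gamma/(1-\sigma)$, $\zeta\le C'$ and $|L-1|\le\sigma+(L-1)^2/(4\sigma)$. Together with Lemma~\ref{lem3}(ii), this gives
\begin{equation}\label{psi}
0\le f\le\frac{\theta}{1-\sigma}+R,\qquad|\psi_x-1-f|\le2\sigma\theta+R.
\end{equation}

\emph{Step 2: dependence on the agent's state.} Let $\hat Y(x)=e^{-s_tg_t}Y_t(x)/\bar Z$. By \eqref{dp}, \eqref{Qsign} and \eqref{psi}, for feasible $x$,
\[
\min_a\sum_y\hat p_t(y|x,a,e_t)f(y)-2\sigma\theta-R\le\hat Y(x)-1\le\max_a\sum_y\hat p_t(y|x,a,e_t)f(y)+2\sigma\theta+R.
\]
Two averages of $f$ with weights at least $\hat\delta$ differ by at most $(1-\hat\delta)\max f$. Our choice of $\sigma$ gives
\[
\frac{1-\hat\delta}{1-\sigma}+4\sigma\le\rho:=1-\hat\delta/2,
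\]
so $\osc\hat Y\le\rho\theta+R$. Since $Y_{t+1}\ge Z_{t+1}$, there is also a positive flat density $L$ with
\begin{equation}\label{minY}
\min\hat Y\ge e^{-Cs_t\eta D_t}E[L\zeta].
\end{equation}
By Lemma~\ref{lem3}(ii), $\min\hat Y\ge1-R$. As $\Theta_t\min\hat Y=\osc\hat Y$ and $\Theta_t\le C_0$, we obtain
\begin{equation}\label{theta}
\Theta_t\le\rho\theta+R.
\end{equation}

\emph{Step 3: actions.} Let $a$ be a minimizer in \eqref{dp}, let $a^*=a_t^*(x)$, and let $r=d(a,a^*)$. Every average of $\psi_x$ under $\hat p_t$ is at least $\hat\delta$. Comparing $a$ with $a^*$ and using Lemma~\ref{lem1} and Assumption~\ref{as2}, we get
\[
s_t(\alpha r^2-C\eta D_tr)\le s_t\bigl[Q_t(x,a,e_t)-Q_t(x,a^*,e_t)\bigr]\le Cr\osc\psi_x.
\]
Hence, by \eqref{psi},
\begin{equation}\label{act}
s_td_t^i\le C\theta+R.
\end{equation}

\emph{Step 4: the two inequalities.} By \eqref{minY} and Lemma~\ref{lem3}(iii),
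\begin{equation}\label{prem}
\log Z_t\ge s_tg_t+\Lambda_\gamma(\log Z_{t+1})+\chi/C-Cs_t\eta D_t-C'/n.
\end{equation}
Put $w_t=\log Z_t-k_0\Theta_t$, where $0<k_0<1/C_0$. Using $e^{-z}\le1-z(1-z)$ for $z\ge0$, and $E\zeta^\gamma\le1$, we have
\[
\Lambda_\gamma(w_{t+1})-\Lambda_\gamma(\log Z_{t+1})=\frac1\gamma\log\frac{E[\zeta^\gamma e^{-\gamma k_0\Theta_{t+1}}]}{E\zeta^\gamma}\le-k_0(1-k_0C_0)\theta.
\]
Combining this with \eqref{theta} and \eqref{prem} yields
\[
w_t\ge s_tg_t+\Lambda_\gamma(w_{t+1})+k_0(1-\rho-k_0C_0)\theta+(1/C-k_0C)\chi-Cs_t\eta D_t-C'/n.
\]
Choose $k_0$, independently of $\gamma$ and $\ell$, so that the coefficients of $\theta$ and $\chi$ are positive. Then \eqref{act} gives \eqref{low}.

Put $w_t^+=\log\max Y_t$. Using $a_t^*(x)$ in \eqref{dp}, and then \eqref{Qsign} and Lemma~\ref{lem3}(iii), gives \eqref{up}. Finally, $\Theta_t\le(1+C_0)\log(1+\Theta_t)\le C's_tH$, which gives the stated bound on $w_t$.
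\end{proof}

\subsection{Proof of Uniform Convergence}\label{sec43}

Let $T=\lceil H\log(2+\lambda n)\rceil$. Then
\begin{equation}\label{T}
(T+1)/n+s_TH+\lambda HN^{-1/2}\le C\lambda H\eps.
\end{equation}
We write $\mathcal E$ for any quantity of the form $C'\lambda H\eps$. Put
\[
G=\sum_{t<T}s_tg_t,\qquad\cD=\sum_{t<T}s_tD_t,\qquad X_i=\sum_{t<T}s_td_t^i,\qquad\bar X=\frac1N\sum_iX_i.
\]
With $L_x$ the densities of Lemma~\ref{lem2} for the initial states, we have
\[
W_i:=\lambda H(v_i-v^*)=\log\sum_x\hat\mu_0(x)E[L_xY_0(x)].
\]
Apply Lemma~\ref{lem3}(iii) at time $0$, and iterate \eqref{low} and \eqref{up} up to time $T$. By \eqref{T},
\begin{equation}\label{sand}
\Lambda_\gamma(G+\kappa_0X_i-C_1\eta\cD)-\mathcal E\le W_i\le\Lambda_{1/\gamma}(G+C_1\eta\cD)+\mathcal E.
\end{equation}

We next bound $\cD$ in terms of $\bar X$. Let $\xi_t$ be the norm of the difference between $e_t$ and its conditional mean given the earlier states. Then $\xi_t\le2$, and its conditional mean is at most $(|\sX|/N)^{1/2}$. A stochastic matrix with entries at least $\delta$ contracts differences of laws by the factor $1-2\delta$. If $|\sX|\eta\le\delta$, it follows that
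\[
D_0=\xi_0,\qquad D_{t+1}\le(1-\delta)D_t+\frac KN\sum_id_t^i+\xi_{t+1}.
\]
Since $s_t$ decreases, $\delta\cD\le K\bar X+\Xi$, where $\Xi=\sum_{t<T}s_t\xi_t$. Set $3\kappa=\frac12\kappa_0\min\{1,\delta/K\}$. Then
\[
\kappa_0\bar X\ge3\kappa(\bar X+\cD)-C\Xi.
\]
Let $\eta_0=\min\{1,\delta/|\sX|,\kappa/C_1\}$ and $U=G+\kappa\cD$. For $\eta\le\eta_0$,
\[
G+C_1\eta\cD\le U,\qquad G+\kappa_0\bar X-C_1\eta\cD\ge U+\kappa(\bar X+\cD)-C\Xi.
\]

Define $k$ by $\gamma^{-2}=\gamma^{-1}+k^{-1}$. H\"older's inequality gives $\Lambda_{\gamma^2}(X)\le\Lambda_\gamma(X-C\Xi)+\Lambda_k(C\Xi)$ for any bounded $X$. Since $e^{kCs_t\xi_t}\le1+C's_t\xi_t$, successive conditioning gives $\Lambda_k(C\Xi)\le\mathcal E$. Averaging \eqref{sand} over $i$ and using the convexity of $\Lambda_\gamma$, we arrive at
\begin{equation}\label{main}
\Lambda_{\gamma^2}\bigl(U+\kappa(\bar X+\cD)\bigr)-\mathcal E\le\frac1N\sum_iW_i\le\max_iW_i\le\Lambda_{1/\gamma}(U)+\mathcal E.
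\end{equation}

We now choose $\gamma$. As $|U|\le(\ell+\kappa)\cD$, we have $U+\kappa\cD\ge(1+\varrho)U$ with $\varrho=\kappa/(\ell+\kappa)$. The number $\varrho$ does not depend on $\gamma$, so we may take $\gamma$ close enough to $1$ that $\gamma^3(1+\varrho)\ge1$. Then
\[
\Lambda_{\gamma^2}\bigl(U+\kappa(\bar X+\cD)\bigr)\ge(1+\varrho)\Lambda_{\gamma^2(1+\varrho)}(U)\ge(1+\varrho)\Lambda_{1/\gamma}(U).
\]
Comparing the two ends of \eqref{main} gives $\Lambda_{1/\gamma}(U)\le\mathcal E$. Hence $\max_iW_i\le\mathcal E$, which is (a).

The left side of \eqref{main} is at least $EG+\kappa E(\bar X+\cD)-\mathcal E$. The times $t\ge T$ contribute at most $C'\beta^T\le C'\eps$ to $\Delta$ and $|\Gamma|$. Dividing by $\lambda H$ proves (b).

If $\ell\le\kappa/2$, then $\Gamma\le\kappa\Delta/2$, and (b) gives $\Delta\le C'\eps$. By \eqref{sand}, $W_i\ge-CE\cD-\mathcal E\ge-\mathcal E$ for every $i$. Together with (a), this proves (c).\qed

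\section{Repeated Games with Arbitrary Coupling}\label{sec5}

When the state is a noisy outcome of the last action, weak coupling and nondegeneracy are not needed for the analogues of Theorem~\ref{thm1}(a) and (b). Let $p=p(y|a)\ge\delta$ be continuous. Let the one-stage cost be $c_0(a)+F(x,\mu)$, with $c_0$ continuous and $F$ Lipschitz in $\mu$. We omit from $v_i$ the term $F$ at time $0$, which no agent can influence. A \emph{perfect public equilibrium} is a Nash equilibrium whose policies depend only on $h_t$. By full support, these policies are optimal after every possible public history.

For a law $m$ on $\sA$, let $\mu_m=\int p(\cdot\,|a)\,m(da)$ and define
\begin{gather*}
q_t(a,m)=c_0(a)+\frac1{s_t}\log\sum_yp(y|a)e^{s_{t+1}F(y,\mu_m)},\\
b_t(m)=\min_aq_t(a,m),\qquad r_t(m)=\int q_t(a,m)\,m(da)-b_t(m).
\end{gather*}
Thus $r_t(m)$ is the average regret of a population playing $m$. Mean-field equilibria correspond to sequences with $r_t(m_t)=0$ for all $t$, and such sequences exist by \cite[Theorem 1]{SBR}. For $\varrho>0$, put
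\[
b_t^+=\max\{b_t(m):r_t(m)\le\varrho\},\qquad v^+(\varrho)=(1-\beta)\sum_t\beta^tb_t^+.
\]
This is the cost of a best reply to the worst $\varrho$-approximate mean-field equilibrium. In a profile of the finite game, $m_t$ denotes the average of the agents' mixed actions at $h_t$.

\begin{theorem}\label{thm2}
Fix such a game and $\bar\lambda$. There is $\kappa>0$, and for each $\varrho>0$ there is $C'$, such that the following holds for all $N$, $\beta\in(0,1)$ and $\lambda\in(0,\bar\lambda]$. With $\eps$ as in \eqref{eps}, every perfect public equilibrium satisfies
\[
(1-\beta)E\sum_t\beta^t\bigl[b_t(m_t)+(1+\kappa)r_t(m_t)\bigr]-C'\eps\le\frac1N\sum_iv_i\le\max_iv_i\le v^+(\varrho)+C'\eps.
\]
\end{theorem}

The upper bound replaces the minmax level of the folk theorem by the worst approximate mean-field equilibrium. In the lower bound, $b_t+r_t$ is the average cost that the same actions would have in an infinite population. The additional term $\kappa r_t$ is a risk premium.

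\subsection*{Proof of Theorem~\ref{thm2}}

Constants now depend on the game and on $\bar\lambda$, and only $C'$ may depend on $\gamma$ and $\varrho$. We use Lemma~\ref{lem3} with $\sigma=1/4$. Let $Z_t(h_t)$ be the optimal exponential cost of agent $i$ from time $t$, without the term $F$ at time $t$. Conditionally on $h_t$,
\[
Z_t=\min_ae^{s_tc_0(a)}\sum_yp(y|a)\,E\bigl[L_ye^{s_{t+1}F(y,e_{t+1})}Z_{t+1}\bigr].
\]
We have $E\|e_{t+1}-\mu_{m_t}\|^2\le|\sX|/N$. Let $L^a$ be the random variable $\sum_yp(y|a)L_ye^{s_{t+1}F(y,e_{t+1})}$ divided by its mean. By Lemma~\ref{lem2} and the Lipschitz property of $F$, it is a positive flat density, and
\[
Z_t=\min_a\exp\bigl(s_tq_t(a,m_t)+O(s_tN^{-1/2})\bigr)E[L^aZ_{t+1}].
\]

Let $\zeta=Z_{t+1}/EZ_{t+1}$ and $\chi=1-E\zeta^\gamma$, and write $R_t$ for any quantity of the form $C'(1/n+s_tN^{-1/2})$. Compare a minimizer $a$ with an action that attains $b_t(m_t)$. Lemma~\ref{lem3}(ii) gives
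\[
s_t[q_t(a,m_t)-b_t(m_t)]\le C\chi+R_t.
\]
By Lemma~\ref{lem3}(iii), there is therefore $\kappa>0$, independent of $\gamma$, with
\begin{align*}
\log Z_t&\ge s_tb_t(m_t)+(1+\kappa)s_t[q_t(a,m_t)-b_t(m_t)]+\Lambda_\gamma(\log Z_{t+1})-R_t,\\
\log Z_t&\le s_tb_t(m_t)+\Lambda_{1/\gamma}(\log Z_{t+1})+R_t.
\end{align*}
Integrate the first inequality over the agent's mixed action. Then iterate both inequalities and average over agents, with $T$ and $\mathcal E$ as in Section~\ref{sec43}. Setting
\[
G=\sum_{t<T}s_t\bigl(b_t(m_t)-b_t^+\bigr),\qquad X=\sum_{t<T}s_tr_t(m_t),\qquad W_i=\lambda H\bigl(v_i-v^+(\varrho)\bigr),
\]
we obtain
\[
\Lambda_\gamma\bigl(G+(1+\kappa)X\bigr)-\mathcal E\le\frac1N\sum_iW_i\le\max_iW_i\le\Lambda_{1/\gamma}(G)+\mathcal E.
\]
Jensen's inequality gives the lower bound of the theorem.

For the upper bound, $b_t(m)-b_t^+$ is nonpositive when $r_t(m)\le\varrho$ and is always at most $C$. Hence $G\le CX/\varrho$, and so $G+X\ge(1+\varrho/C)G$. Choose $\gamma$ with $\gamma^2(1+\varrho/C)\ge1$. The left side above is then at least $(1+\varrho/C)\Lambda_{1/\gamma}(G)-\mathcal E$. It follows that $\Lambda_{1/\gamma}(G)\le\mathcal E$, and hence $\max_iW_i\le\mathcal E$.\qed

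\section{Sharp Thresholds in a Two-State Game}\label{sec6}

Let $\sX=\sA=\{0,1\}$, with a single group, so that $n=N$. The next state equals the action with probability $3/4$, and $\mu_0(1)=1/4$. The one-stage cost is
\[
a+b\bigl(\mu(1)-\tfrac14\bigr),\qquad b\in\mathbb R.
\]
The unique mean-field equilibrium always plays $0$. Assumptions~\ref{as1} and~\ref{as2} hold with $c=a$, $\eta=0$, $\alpha=1$ and $\ell=|b|/2$. Action $1$ is a costly public harm if $b>0$, and a socially efficient public good if $b<-2$.

Let $\bar a_t$ be the fraction of agents playing $1$. Define $\cA(N,\lambda)$ as the supremum of $(1-\beta)E\sum_t\beta^t\bar a_t$ over all $\beta\in(0,1)$ and all perfect public equilibria.

\begin{theorem}\label{thm3}
There are $C,k,N_0>0$, depending only on $b$, such that for $N\ge N_0$ and $0\le\lambda\le1$:
\begin{itemize}
\item[(a)] if $b>-3$ and $\lambda>0$, then $\cA(N,\lambda)\le C\eps$;
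\item[(b)] if $b>0$ or $b<-2$, then $\cA(N,\lambda)\ge k/(1+\lambda N)$;
\item[(c)] if $b<-3$, then $\cA(N,\lambda)\ge k$.
\end{itemize}
In particular, if $b\in(-3,-2)\cup(0,\infty)$ and $\lambda_N\in[0,1]$, then $\cA(N,\lambda_N)\to0$ if and only if $\lambda_NN\to\infty$.
\end{theorem}

Taking $b>0$ small shows that the condition $\lambda N\to\infty$ cannot be weakened in Theorem~\ref{thm1}(c), however weak the coupling is. Part (c) shows that some restriction on the externality is needed there. For $-3<b<-2$, patient risk-neutral agents can cooperate in populations of every large size. For each fixed $\lambda\in(0,1]$, this cooperation disappears as $N\to\infty$, uniformly in $\beta$.

\subsection*{Proof of Theorem~\ref{thm3}}

For $b>0$ we have $\Gamma\le0$, so (a) follows from Theorem~\ref{thm1}(b).

Let $-3<b\le0$, and fix $q\in(0,1/2)$ with $1+q+b/2>0$. Take $Z_t$ as in the proof of Theorem~\ref{thm2}, and put
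\[
\tilde Z=e^{s_{t+1}b(e_{t+1}(1)-1/4)}Z_{t+1}.
\]
Given $h_t$, let $P$ be the equilibrium law of $e_{t+1}$, and let $P^a$ be its law when agent $i$ plays $a$. Then $Z_t=\min_ae^{s_ta}E^a\tilde Z$. The ratio $L=dP^0/dP^1$ lies in $[1/3,3]$, and $E^1(L-1)^2\le C/N$ by Lemma~\ref{lem2}.

Suppose that agent $i$ plays $1$ with probability $\pi_i>0$, and let $\zeta=\tilde Z/E^1\tilde Z$. Optimality gives $E^1[L\zeta]\ge e^{s_t}$. The function $M=1-q(L-1)\ge1-2q$ is a probability density with respect to $P^1$, and $E^1[M\zeta]\le1-qs_t$. Let $L'=dP/dP^1=\pi_i+(1-\pi_i)L$. By Jensen's inequality,
\[
E\log\zeta\le\log E^1[M\zeta]+E^1\Bigl[L'\log\frac{L'}M\Bigr]\le-qs_t+E^1\frac{(L'-M)^2}M\le-qs_t+\frac CN.
\]
Therefore
\[
\log Z_t\ge(1+q)s_t\pi_i+E\log\tilde Z-C/N.
\]
This also holds when $\pi_i=0$, again by Jensen's inequality. Since $E[e_{t+1}(1)-\frac14\,|\,h_t]=\frac12E[\bar a_t|h_t]$, averaging over agents and summing over time gives
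\[
(1+q+b/2)\,E\sum_{t<T}s_t\bar a_t\le\frac1N\sum_iE\log Z_0^i+C(T/N+s_TH),
\]
where $Z_0^i$ is the value $Z_0$ of agent $i$. An agent can always play $0$, and the conditional mean of $b(e_{t+1}(1)-\frac14)$ is nonpositive under any policies. Hoeffding's lemma thus gives $\log Z_0^i\le\sum_ts_t^2b^2/(8N)$. By \eqref{T}, this proves (a).

Parts (b) and (c) are proved by constructing exact equilibria, in Appendices~C and~D. The last assertion follows from (a) and (b).\qed

\section{Conclusion}\label{sec7}

We have shown that risk sensitivity changes the convergence problem for mean-field games. In weakly coupled finite-state games with full support and a nondegenerate mean-field best reply, public equilibria converge uniformly in the discount factor when $\lambda N\to\infty$, and this condition is necessary in general. In repeated games, the same mechanism bounds punishments and puts a price on cooperation for any strength of coupling.

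The results do not cover equilibria with private memory, or asymmetric equilibria of dynamic games that violate (P2). They concern exact equilibria and finite state spaces. Two further questions are to identify the limit of the equilibrium set when $\lambda N$ tends to a positive constant, and to replace weak coupling in Theorem~\ref{thm1} by a monotonicity condition.

\section*{Appendix}

\subsection*{A\quad Proof of Lemma~\ref{lem1}}

Let $\omega=\osc u_{t+1}$. The logarithms of two averages of $e^{u_{t+1}}$ with weights at least $\delta$ differ by at most
\[
\log\frac{\delta+(1-\delta)e^\omega}{1-\delta+\delta e^\omega}\le(1-2\delta)\omega.
\]
The inequality holds because the derivative of the left side is largest at $\omega=0$. Hence $\osc u_t\le2Ks_t+(1-2\delta)\osc u_{t+1}$. As $u_t\to0$, we get $\osc u_t\le Ks_t/\delta$. The assertions on $\hat p_t$ and $\hat\mu_0$ follow.

Put $\phi=(e^{u_{t+1}-\min u_{t+1}}-1)/s_t\in[0,C]$ and $f(z)=s_t^{-1}\log(1+s_tz)$. Up to a term depending only on $(t,x)$,
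\begin{equation}\label{Qform}
Q_t(x,a,\mu)=c(x,a,\mu)+f\Bigl(\sum_yp(y|x,a,\mu)\phi(y)\Bigr).
\end{equation}
On $[0,\infty)$ we have $0\le f'\le1$ and $|f''|\le s_t$. Thus $Q_t(x,\cdot,\cdot)$ has bounded oscillation. It also vanishes somewhere, so $|Q_t|\le C$.

Write the increment of $f$ between the arguments for $\mu_t^*$ and for $\mu$ as the increment of the argument times the average of $f'$ along the segment. By Assumption~\ref{as1}(d), the first factor has supremum norm and Lipschitz constant in $a$ at most $C\eta\|\mu-\mu_t^*\|$. By Assumption~\ref{as1}(b), the second factor is bounded and $C$-Lipschitz in $a$. This proves the last assertion.\qed

\subsection*{B\quad Proof of Lemma~\ref{lem2}}

The first identity is the law of total probability. Only the group of agent $i$ matters. Let $m$ be the count vector of its other $n'\ge n-1$ members, and let $f$ be the probability function of $m$. Fix $y\ne y'$.

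Changing one state from $y'$ to $y$ turns a configuration with counts $m$ into one with counts $m+\delta_y-\delta_{y'}$. Each configuration of the second kind arises in $m(y)+1$ ways. Hence, when the counts of the whole group are $m+\delta_y$,
\[
\frac{L_{y'}}{L_y}=\frac{f(m+\delta_y-\delta_{y'})}{f(m)}=E[V|m],\qquad V=\frac1{m(y)+1}\sum_{j:\,z_j=y'}\frac{P_j(y)}{P_j(y')},
\]
where $j$ ranges over the other members. This ratio lies between $\delta$ and $1/\delta$ times $o(y')/o(y)$. Substituting into $\sum_{y'}P_i(y')L_{y'}=1$ gives the bounds on $L_y$ when $o(y)>0$. When $o(y)=0$, we have $L_y=0$.

The variables $I_j=1_{\{z_j=y'\}}P_j(y)/P_j(y')-1_{\{z_j=y\}}$ are independent, centered and bounded by $1/\delta$, and
\[
V-1=\frac{\sum_jI_j-1}{m(y)+1}.
\]
We have $V\le n'/\delta$ always, and $m(y)\ge\delta n'/2$ outside an event of probability at most $e^{-\delta^2n'/2}$. Thus $E(V-1)^2\le C/n$. Treating the events $o(y)>0$ and $o(y)=0$ separately, we obtain
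\[
E(L_{y'}-L_y)^2\le\delta^{-2}\bigl[E(V-1)^2+(1-\delta)^{n'}\bigr]\le C/n.
\]
The proof is completed by writing $L_y-1=\sum_{y'}P_i(y')(L_y-L_{y'})$.\qed

\subsection*{C\quad Proof of Theorem~\ref{thm3}(b)}

Notation is local to Appendices~C and~D, and constants depend only on $b$. We write $s=s_t$ and $S=Ne_{t+1}(1)$. Formulas at $s=0$ are interpreted as limits.

We assign to each agent a bounded \emph{promised cost} $\omega$, which is a function of the public history. With $\omega'$ the next promise, we require
\begin{equation}\label{promise}
H\omega=\min_a\Bigl\{a+\frac1s\log E^a\exp\bigl(s\beta[b(S/N-\tfrac14)+H\omega']\bigr)\Bigr\},
\end{equation}
with the prescribed action attaining the minimum. The right side is a $\beta$-contraction in $H\omega'$ for the supremum norm. Hence the promises are the optimal continuation costs, and the prescribed actions form a perfect public equilibrium.

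\emph{Incentives.} Divide the agents into two teams whose sizes differ by at most one. Team $j$ has promise $\omega_j$ and plays $a_j$. Let $\bar a$ be the fraction playing $1$, and take expectations under this profile. Given slopes $\tau=(\tau_1,\tau_2)$, define
\begin{gather*}
\theta_j=\tau_j-\beta b/N,\qquad f_j=a_j+\beta b\bar a/2,\qquad\phi_j=s^{-1}\log Ee^{-s\theta_j(S-ES)},\\
\omega'=\omega-\frac{I}{\beta H},\qquad I=f+\phi+\tau(S-ES)-\omega.
\end{gather*}
The square bracket in \eqref{promise}, multiplied by $\beta$, equals $H\omega_j-a_j-\phi_j-\theta_j(S-ES)$. So the prescribed action has value $H\omega_j$. The cost of action $1$ minus that of action $0$ is
\[
1+\frac1s\log\frac{1+3e^{-s\theta_j}}{3+e^{-s\theta_j}}.
\]
This decreases in $\theta_j$ and tends to $1-\theta_j/2$ as $s\to0$. For small $s$ and large $N$, there is therefore $\tau^*\in[1,3]$ such that action $1$ is optimal when $\tau_j\ge\tau^*$ and action $0$ is optimal when $\tau_j\le\tau^*$.

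As a function of $\theta_j$, the premium $\phi_j$ vanishes to first order at $0$ and has second derivative in $[0,sN/4]$. For bounded slopes, this gives
\begin{equation}\label{phi}
0\le\phi_j\le CsN,\qquad|\phi_1-\phi_2|\le CsN|\tau_1-\tau_2|.
\end{equation}

\emph{An invariant set of promises.} Put $m=(2+b)/8$ if $b<-2$, and $m=b/16$ if $b>0$. Define
\[
u=\frac{\omega_1+\omega_2}2-m,\qquad z=2N^2(\omega_1-\omega_2),\qquad\Phi=u^2+N^2(\omega_1-\omega_2)^2.
\]
Then $\nu:=\nabla\Phi=(u+z,u-z)$ and $\nu\cdot\omega=2um+2\Phi$. We show that the ellipse $\{\Phi\le r^2\}$ is invariant when $sN\le k_1$, $N\ge N_0$ and $H\ge C_2N^4$.

All slopes below are bounded in terms of $b$, so $|I_j|\le C_3N$ on the ellipse, provided that $r,k_1\le1/4$. We first fix $M=\max\{2,8C_3\}$ and $r=\min\{1/4,|m|/(4M)\}$. We then take $k_1$ small, and $N_0$ and $C_2$ large.

If $\Phi\le r^2/4$, use $a=(0,0)$ and $\tau=0$. Then $\sqrt\Phi$ changes by at most $C/H$, and the promise stays in the ellipse. If $r^2/4<\Phi\le r^2$, we have
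\[
\Phi(\omega')\le\Phi(\omega)-\frac{\nu\cdot I}{\beta H}+\frac{CN^4}{H^2}.
\]
It suffices to arrange that $\nu\cdot I\ge1/C$ for every value of $S$. By symmetry between the teams, assume $z\ge0$.

Suppose first that $z\ge MN|u|$. Then $z\ge r/4$. Use $a=(1,0)$ and $\tau=(\tau^*,\tau^*)$, so that both teams are indifferent. We have $I_1-I_2=1-(\omega_1-\omega_2)\ge3/4$, and hence
\[
\nu\cdot I=z(I_1-I_2)+u(I_1+I_2)\ge z/2.
\]

Suppose next that $z<MN|u|$. Then $\sqrt\Phi\le M|u|$, so $|u|\ge r/(2M)$ and $2\Phi\le|um|/2$. Use the following actions and slopes.
\[
\begin{array}{lcc}
\text{case}&a&\tau/\tau^*\\ \hline
um<0&(0,0)&(0,0)\\[2pt]
b<-2,\ u<0&(1,0)&\bigl(1,\frac{z+u}{z-u}\bigr)\\[2pt]
b>0,\ u>0,\ z\le(1+b/4)u&(0,1)&\bigl(\frac{z-u}{z+u},1\bigr)\\[2pt]
b>0,\ u>0,\ z>(1+b/4)u&(1,1)&\bigl(1,\frac{z+u}{z-u}\bigr)
\end{array}
\]
In each row the slopes are bounded, the actions are optimal, and $\nu\cdot\tau=0$. The last identity reads $z(\tau_1-\tau_2)=-u(\tau_1+\tau_2)$. With \eqref{phi}, it gives $|\nu\cdot\phi|\le CsN|u|$. Moreover,
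\[
\nu\cdot f=\nu\cdot a+ub(a_1+a_2)/2+O\bigl(|u|(N^{-1}+H^{-1})\bigr).
\]
The main term is $0$ in the first row. In the other rows it is $z+4um$, $u-z+ub/2$ and $(2+b)u$, respectively, and each of these is at least $4um>0$. Thus in every row the main term exceeds $2um$ by at least $2|um|$. Consequently
\[
\nu\cdot I=\nu\cdot f+\nu\cdot\phi-2um-2\Phi\ge\tfrac32|um|-C|u|(sN+N^{-1}+H^{-1})\ge|um|.
\]
This proves invariance.

\emph{The equilibrium.} Let $t_0$ be the first time with $s_tN\le k_1$, so that $\beta^{t_0}\ge k/(1+\lambda N)$. Before $t_0$, all agents play $0$ and the signals are ignored. This is optimal because $|b|/N<1$. At $t_0$, start from $\omega=(m,m)$. Taking expectations in the update rule gives
\[
m=(1-\beta)\sum_{t\ge t_0}\beta^{t-t_0}E[f_1(t)+\phi_1(t)].
\]
Here $|f_1(t)|\le C\bar a_t$, and $\phi_1(t)\le|m|/2$ for small $k_1$. The discounted frequency of action $1$ from time $t_0$ is therefore at least $1/C$. Multiplying by $\beta^{t_0}$ proves (b).\qed

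\subsection*{D\quad Proof of Theorem~\ref{thm3}(c)}

Let $m=(3+b)/16<0$. All agents share one promise $\omega\in[2m,m]$. We take $s$ below a small constant and $H\ge C_24^N$ with $C_2$ large.

If $\omega>3m/2$, all agents play $0$, and we use the update of Appendix~C with $\tau=0$. The promise then decreases by at most $C/H$ and stays in the interval.

If $\omega\le3m/2$, all agents play $1$. Put
\begin{gather*}
q=e^{s\beta b/N}\le1,\qquad A=\frac{1+3q}4,\qquad\varkappa=\frac{e^s-1}{3-e^s},\\
f=1-\frac{\beta b}4+\frac1s\log\bigl(A^N(1+\varkappa)\bigr),\qquad P=\frac1s\log(1+\varkappa4^NA^N),
\end{gather*}
and define the next promise by $\beta H\omega'=H\omega-f+P1_{\{S=0\}}$. Up to a common factor, the exponential costs of actions $1$ and $0$ in \eqref{promise} are
\[
e^sA^N(1+\varkappa)\qquad\text{and}\qquad\tfrac{3+q}4A^{N-1}+3\varkappa A^N.
\]
Since $(3+q)/4\ge A$ and $e^s(1+\varkappa)=1+3\varkappa$, action $1$ is optimal. The definition of $f$ makes its value equal to $H\omega$.

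As $s\to0$ and $\beta\to1$, we have $f\to(3+b)/2=8m$, uniformly in $N$. We may therefore assume $9m\le f\le3m$. Also $0\le P\le C4^N$. Hence
\[
0\le\omega'-\omega=\frac{\omega-f+P1_{\{S=0\}}}{\beta H}\le\frac{C4^N}H,
\]
and the interval is invariant.

Start from $\omega=m$ at the first time $t_0$ at which $s_t$ is small enough, with action $0$ before then. Since $\lambda\le1$, we have $\beta^{t_0}\ge1/C$. When all agents play $1$, the event $S=0$ has probability $4^{-N}$. In both regimes, therefore,
\[
H\omega\ge-C\bar a_t+\beta HE\omega'.
\]
Summing over time shows that the discounted frequency of action $1$ from $t_0$ is at least $|m|/C$. This proves (c).\qed

\begin{thebibliography}{99}

\bibitem{AMP} D. Abreu, P. Milgrom and D. Pearce. Information and timing in repeated partnerships. \emph{Econometrica}, 59, 1991.

\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58, 1990.

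\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Large nonanonymous repeated games. \emph{Games Econom. Behav.}, 37, 2001.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. \emph{NoDEA}, 27, 2020.

\bibitem{DL} F. Delarue and P. Lavigne. Robust mean-field games under entropy-based uncertainty. arXiv:2603.18628, 2026.

\bibitem{DGG} J. Doncel, N. Gast and B. Gaujal. Discrete mean field games: existence of equilibria and convergence. arXiv:1909.01209, 2019.

\bibitem{FLM} D. Fudenberg, D. Levine and E. Maskin. The folk theorem with imperfect public information. \emph{Econometrica}, 62, 1994.

\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory}, 79, 1998.

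\bibitem{Gre} E. Green. Noncooperative price taking in large dynamic markets. \emph{J. Econom. Theory}, 22, 1980.

\bibitem{Hol} B. Holmstr\"om. Moral hazard in teams. \emph{Bell J. Econom.}, 13, 1982.

\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.

\bibitem{Lac} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30, 2020.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.

\bibitem{MB} J. Moon and T. Ba\c{s}ar. Linear quadratic risk-sensitive and robust mean field games. \emph{IEEE Trans. Automat. Control}, 62, 2017.

\bibitem{PRU} M. Pai, A. Roth and J. Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801, 2014.

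\bibitem{RMM} R. Radner, R. Myerson and E. Maskin. An example of a repeated partnership game with discounting and with uniformly inefficient equilibria. \emph{Rev. Econom. Stud.}, 53, 1986.

\bibitem{Sab} H. Sabourian. Anonymous repeated games with a large number of players and random outcomes. \emph{J. Econom. Theory}, 51, 1990.

\bibitem{SBR} N. Saldi, T. Ba\c{s}ar and M. Raginsky. Discrete-time risk-sensitive mean-field games. arXiv:1808.03929, 2018.

\bibitem{SW} T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, April 2026.

\bibitem{TZ} L. Tangpi and K. Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040, 2026.

\bibitem{TZB} H. Tembine, Q. Zhu and T. Ba\c{s}ar. Risk-sensitive mean-field games. \emph{IEEE Trans. Automat. Control}, 59, 2014.

\end{thebibliography}

\end{document}
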